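# Subgradients of Fans without a Lattice Structure: Wheels, Whirls and the Hahn–Banach Theorem

Claude

*Autonomous unpublished manuscript*

**Summary.** – A fan is an odd, homogeneous, subadditive mapping with compact convex values. The model is the convexified limit set of the difference quotients of a compactly lipschitzian mapping. We determine all finite dimensional spaces, ordered by a closed pointed cone with interior, in which every fan has a subgradient. This happens exactly when the cone is polyhedral and each connected component of the matroid of its facets is a series–parallel extension of a single element, of a wheel or of a whirl. Every fan is the envelope of its subgradients exactly when, in addition, no wheel or whirl occurs. Both results follow from a Hahn–Banach theorem for bisublinear functions, valid for arbitrary families of vectors in arbitrary real vector spaces.

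## Introduction.

In [11] THIBAULT attaches to a compactly lipschitzian mapping $f$ the sets $D_f(\bar x;v)$ of cluster points of $t^{-1}[f(x+tv)-f(x)]$ as $x\to\bar x$ and $t\downarrow0$. The proofs of his propositions 2.2 and 2.3 show that these sets obey the rules
$$D(\lambda v)=\lambda D(v)\quad(\lambda\in\mathbb R),\qquad D(v+w)\subset D(v)+D(w).\tag{1}$$
Suppose that the range is an order-complete vector lattice and that suitable continuity assumptions hold. Then these rules and the Hahn–Banach theorem give the two facts on which his theory rests: subgradients exist, and $\sup D_f(\bar x;\cdot)$ is their upper envelope [11, proposition 3.4]. Convex-valued mappings obeying (1) are the odd fans of IOFFE [4].

The lattice assumption excludes most ordering cones, already in $\mathbb R^3$. It is necessary for the dominated *extension* of linear mappings, by the theorem of Bonnice, Silverman and To (see [5]). The existence of one subgradient is a weaker demand, and convex mappings have subgradients for many other cones (ZOWE [13]). Moreover, the definition in [11] does not need suprema: one may ask that $Tv$ lie below every upper bound of $D(v)$. For which cones, then, do the rules (1) suffice?

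We answer this question for finite dimensional ranges. There are three levels, described by the linear dependences among the facet normals of the cone.

- Dominated extension holds when the normals are independent. This is the classical lattice case.
- Every fan is the envelope of its subgradients exactly when the cone is polyhedral and the matroid of the normals is a direct sum of series–parallel matroids.
- Every fan has a subgradient exactly when the cone is polyhedral and each component of this matroid is series–parallel, or is a series–parallel extension of *one* wheel or *one* whirl.

For example, order the $k\times l$ matrices, $k\le l$, by the cone of nonnegative matrices with nondecreasing rows and columns. This is a lattice only for $k=1$. The envelope formula holds for all fans exactly when $k\le2$. All fans have subgradients exactly when $k\le 2$ or $k=l=3$.

The closest earlier work is that of KHOVANSKII and NOVIKOV [6, 7] on convex-concave sets, which are projectivized graphs of fans. They proved that every fan from a plane into a plane has a linear selection. By a fixed point argument they also obtained our existence statement for four functionals in a plane, which is the smallest whirl. Proposition 2.4 develops that argument. PROTASOV [9] characterized the pairs of spaces for which all continuous subadditive mappings with compact convex values have linear selections. The classification by matroids appears to be new. Its negative part concerns general fans: the limit sets of a Lipschitz mapping between finite dimensional spaces have subgradients for every cone, supplied by Clarke's generalized Jacobian.

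In § 1 the problem is reduced to one about bisublinear functions. The main theorem is stated in § 2, where its positive part is proved. § 3 gives a method for constructing bisublinear functions. In § 4 three obstructions are exhibited, and the theorem of TUTTE [12] on wheels and whirls shows that there are no others. § 5 returns to ordered spaces and Lipschitz mappings.

All vector spaces are real, and $E^*$ is the algebraic dual of $E$ with the topology $\sigma(E^*,E)$.

## 1. – Fans and their subgradients.

1.1. DEFINITIONS.

1) A *fan* from a vector space $E$ into a finite dimensional space $F$ is a mapping $A$ with nonempty compact convex values which satisfies (1).

2) A function $p:E\times Y\to\mathbb R$ is *bisublinear* if it is sublinear in each variable and $p(-x,y)=p(x,-y)$. The formula $p(v,y)=\max y(A(v))$ identifies fans with bisublinear functions on $E\times F^*$.

3) An *ordered space* is a finite dimensional space $F\ne\{0\}$ ordered by a closed pointed convex cone $F_+$ with nonempty interior. A linear mapping $T:E\to F$ is a *subgradient* of $A$ if $Tv\le u$ for every $v$ and every upper bound $u$ of $A(v)$. The set of subgradients is denoted by $\partial A$. We say that $A$ is the *envelope of its subgradients* if, for every $v$, the sets $A(v)$ and $\{Tv\mid T\in\partial A\}$ have the same upper bounds.

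For an ordered space, let $\Gamma$ contain one generator of each extreme ray of the dual cone. This set spans $F^*$ and determines the order. It is finite exactly when $F_+$ is polyhedral, and it then consists of the facet normals.

1.2. LEMMA. — *Let $Q\subset F$ be nonempty and compact. A point $z$ lies below all upper bounds of $Q$ if and only if $y(z)\le\max y(Q)$ for all $y\in\Gamma$. Two such sets have the same upper bounds if and only if these maxima agree on $\Gamma$.*

PROOF. — Normalize $\Gamma$ to be the set of extreme points of a compact base $\Delta$ of the dual cone. The upper bounds of $Q$ are the affine majorants on $\Delta$ of the convex continuous function $\sigma(y)=\max y(Q)$. Equivalently, they are the points $u$ with $y(u)\ge\sigma(y)$ on $\Gamma$. The infimum of these majorants at $y$ is the maximum of $\sum\lambda_k\sigma(y_k)$ over the convex combinations $y=\sum\lambda_ky_k$ in $\Delta$. For $y\in\Gamma$ it therefore equals $\sigma(y)$. Both assertions follow. □

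1.3. DEFINITION. — A family $(y_i)_{i\in I}$ in a vector space $Y$ has *property* (H) if, for every vector space $E$ and every bisublinear $p$ on $E\times Y$, there is a bilinear form $B$ such that
$$B(x,y_i)\le p(x,y_i)\qquad\text{for all }x\in E,\ i\in I.$$
It has *property* (H⁺) if, moreover, equality can be obtained at any one prescribed pair $(x,y_i)$.

By lemma 1.2, all fans into $F$ have subgradients if and only if $\Gamma$ has (H). Since $\partial A$ is compact for pointwise convergence, all fans are envelopes of their subgradients if and only if $\Gamma$ has (H⁺).

Neither property changes when the $y_i$ are multiplied by nonzero scalars. Nor does it change when $Y$ is replaced by their span, as one sees by composing with a projection. Property (H) implies
$$\sum_i x_i\otimes y_i=0\quad\Longrightarrow\quad\sum_i p(x_i,y_i)\ge0\tag{2}$$
for finite sums.

Put $C(y)=\{\ell\in E^*\mid \ell\le p(\cdot,y)\}$. By the scalar Hahn–Banach theorem this is a nonempty compact convex set with support function $p(\cdot,y)$. Hence
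$$C(\lambda y)=\lambda C(y)\quad(\lambda\in\mathbb R),\qquad C(y+y')\subset C(y)+C(y').\tag{3}$$
Call a linear mapping $L$ from the span of the family into $E^*$ *admissible* if $Ly_i\in C(y_i)$ for all $i$. Property (H) says that an admissible mapping always exists.

A *minor* of a family is obtained by deleting some vectors and contracting others. To contract $y_j$ is to remove it and pass to $Y/\mathbb Ry_j$.

1.4. LEMMA. — *The following statements hold, also when $E$ is kept fixed.*

a) *(H⁺) means that every $\ell\in C(y_j)$, for every $j$, is the value at $y_j$ of an admissible mapping.*

b) *Both properties pass to minors.*

c) *A family has either property as soon as all its finite subfamilies have it.*

PROOF. — The admissible mappings form the closed convex subset of the compact space $\prod C(y_i)$ defined by the linear relations among the $y_i$. Its projection into $C(y_j)$ is onto if and only if it has support function $p(\cdot,y_j)$. This gives (a), and the finite intersection property gives (c).

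For (b), deletion is clear. To contract $y_j$, lift $p$ from the quotient. Then $B(\cdot,y_j)\le0$, so $B(\cdot,y_j)=0$ and $B$ passes to the quotient. □

## 2. – Wheels, whirls and the main theorem.

2.1. DEFINITIONS. — We follow OXLEY [8]. The *matroid* of a finite family records the ranks $r(J)$ of its subfamilies. Put $\kappa(J)=r(J)+r(I\setminus J)-r(I)$.

The matroid is *connected* if $\kappa(J)\ge1$ whenever $J$ and $I\setminus J$ are nonempty. It is *3-connected* if, moreover, $\kappa(J)\ge2$ whenever both sets have at least two elements. Every matroid is the direct sum of its connected components. In the *uniform* matroid $U_{r,n}$, any $r$ of the $n$ elements form a basis.

Circuits with two or three elements are *parallel pairs* and *triangles*. Those of the dual matroid are *series pairs* and *triads*. A 3-connected matroid with at least four elements has no circuit or cocircuit with fewer than three elements. A matroid is a *series–parallel extension* of another if it reduces to it by a sequence, possibly empty, of deletions from parallel pairs and contractions from series pairs.

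For $r\ge3$, a family represents a *wheel* or a *whirl* of rank $r$ if it consists of a basis $s_1,\dots,s_r$ and of vectors $t_1,\dots,t_r$ with
$$s_{k+1}=\alpha_ks_k+\beta_kt_k,\qquad\alpha_k\beta_k\ne0\qquad(k\bmod r).\tag{4}$$
It is a wheel if the $t_k$ are dependent, and a whirl otherwise. These matroids are 3-connected and not uniform. We count $U_{2,4}$ as the whirl of rank 2; it also has the form (4).

Suppose that $I=I_1\cup I_2$ is a partition and that the spans of the two parts meet in a line $\mathbb Ry_0$. The family is then the *2-sum* of the families indexed by $I_1\cup\{0\}$ and $I_2\cup\{0\}$.

We shall use two classical results.

**(T)** *A 3-connected matroid with at least five elements, in which every element lies in a triangle and in a triad, is a wheel or a whirl.* Indeed, no deletion or contraction of one element is then 3-connected, which is the hypothesis of Tutte's theorem [12], [8, § 8.8].

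**(D)** *A connected matroid with at least three elements is obtained by 2-sums, along a tree, from 3-connected matroids with at least three elements, each isomorphic to one of its minors* [3], [8, § 8.3].

2.2. THEOREM. — *Let $(y_i)_{i\in I}$ be any family in a real vector space.*

i) *It has (H) if and only if, for every finite subfamily, each connected component of the matroid is a series–parallel extension of a single element, of a wheel or of a whirl.*

ii) *It has (H⁺) if and only if each such component is a series–parallel extension of a single element.*

*If either property fails, it fails for a finite dimensional space $E$.*

By lemma 1.4 we may suppose that $I$ is finite. A single vector has (H⁺), and both properties are preserved by direct sums. Sufficiency therefore follows from the next two propositions.

2.3. PROPOSITION. — *Both properties are preserved by series–parallel extensions.*

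PROOF. — By (3), a parallel vector imposes no new condition.

If $\{a,b\}$ is a series pair, the other vectors span a hyperplane $Y_0$ of the span which contains neither $y_a$ nor $y_b$. Rescale so that $y=y_a-y_b\in Y_0$. Replacing the pair by $y$ gives a family in $Y_0$ isomorphic, up to sign, to the contraction of $a$. An admissible $L$ for this family extends to an admissible mapping for the original one, because $Ly\in C(y_a)-C(y_b)$.

To prescribe the value $\ell\in C(y_a)$, write $\ell=\ell'+\ell''$ with $\ell'\in C(y)$ and $\ell''\in C(y_b)$. Then prescribe $Ly=\ell'$ and put $Ly_b=\ell''$. The case of $y_b$ is symmetric. □

2.4. PROPOSITION. — *Wheels and whirls have (H).*

PROOF. — By (3) and (4), for each $\ell\in C(s_k)$ there is $\ell'\in C(s_{k+1})$ with $\ell'-\alpha_k\ell\in\beta_kC(t_k)$. Going round the cycle indefinitely, we obtain a sequence with
$$\ell_n\in C(s_n),\qquad \ell_{n+1}-\alpha_n\ell_n\in\beta_nC(t_n).$$
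The averages $m_k^N=N^{-1}\sum_{j=0}^{N-1}\ell_{k+jr}$, $1\le k\le r+1$, satisfy the same convex conditions, and $m^N_{r+1}-m^N_1\to0$. Let $(m_1,\dots,m_{r+1})$ be a cluster point. Then $m_{r+1}=m_1$, and $Ls_k=m_k$ defines an admissible mapping. □

## 3. – A construction of bisublinear functions.

The plan is to perturb the norm of a bilinear mapping which vanishes at the pairs occurring in (2). It is in the spirit of Hilbert's construction of nonnegative polynomials that are not sums of squares (see [10]).

Let $X,Y$ be Euclidean spaces of dimension at least 2, and let $\Omega=S_X\times S_Y$ be the product of their unit spheres. A *circle* is a great circle in one factor, parametrized by arc length, times a point of the other. Along a circle put $\Lambda g=g''+g$.

A continuous function on an open subset of $\Omega$ is *separately convex* if $\Lambda g\ge0$, as a distribution, along all circles. This expresses local convexity of the homogeneous extension in each variable. It is thus a local property, stable under sums and finite maxima. A set or function is *symmetric* if it is invariant under $(x,y)\mapsto(-x,-y)$. A symmetric separately convex function on $\Omega$ extends by positive homogeneity to a bisublinear function.

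Let $\pi$ be a bilinear mapping of $X\times Y$ into a Euclidean space $W$. Let $Z$ be its zero set in $\Omega$, with projections $Z_X$ and $Z_Y$, and put
$$\Sigma=(Z_X\times S_Y)\cup(S_X\times Z_Y).$$
A circle is *critical* if it meets $Z$; it then lies in $\Sigma$. Along any circle $\pi=a\cos\theta+b\sin\theta$, and at $\theta=0$, if $a\neq 0$,
$$\Lambda|\pi|=\frac{|a|^2|b|^2-\langle a,b\rangle^2}{|a|^3}.\tag{5}$$
This is positive unless the circle is critical.

A *model function* is a function $B+\Phi\circ\pi$, where $B$ is bilinear and $\Phi$ is positively homogeneous of degree one and smooth on $W\setminus\{0\}$. For large $K$ the function $K|\cdot|+\Phi$ is sublinear, so $K|\pi|+B+\Phi\circ\pi$ is separately convex. On a critical circle, off $Z$, the direction of $\pi$ is locally constant. Hence $\Lambda$ annihilates every model function there.

3.1. LEMMA. — *Let $D\subset Z$ be compact and symmetric, and let $\varphi$ be a symmetric function on $\Sigma\setminus Z$. Assume that:*

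a) *$\varphi$ is locally the restriction of a smooth function on $\Omega$;*

b) *$\Lambda\varphi=0$ along critical circles, off $Z$;*

c) *on a symmetric open neighborhood $O$ of $Z\setminus D$ there is a symmetric function $\varphi^0$, locally a model function, which equals $\varphi$ on $(O\cap\Sigma)\setminus Z$;*

d) *there are a symmetric open set $U\supset D$ and a symmetric, locally bilinear function $h$ on $\overline U$, with $h>0$ on $D$ and $h<0$ on $Z\cap\partial U$.*

*Then for every $\varepsilon>0$ there is a bisublinear function equal to $\varphi^0+\varepsilon$ on $Z\setminus U$. The case $D=U=\emptyset$ is allowed.*

PROOF. — By (a) and a partition of unity, $\varphi$ extends smoothly to $\Omega\setminus Z$. Combine this extension with $\varphi^0$ by a smooth cutoff on $\Omega\setminus D$, and symmetrize. We obtain a continuous function $\tilde\varphi$ on $\Omega\setminus D$ which is smooth off $Z$, extends $\varphi$, and equals $\varphi^0$ near $Z\setminus D$. Put
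$$g_K=K|\pi|+\tilde\varphi+\varepsilon.$$

Every point of $\Omega\setminus D$ has a neighborhood on which $g_K$ is separately convex for all large $K$. At a point of $Z$ this follows from (c). At any other point, take a compact neighborhood disjoint from $Z$, and the compact set of all unit tangent vectors to circles at its points. On this set $\Lambda|\pi|$ is continuous and nonnegative. Where it vanishes, (5) and (b) give $\Lambda(\tilde\varphi+\varepsilon)=\varepsilon$. Hence $\Lambda g_K>0$ there for large $K$.

Multiplying $h$ by a small positive number, we may assume that $h<|\pi|$ on $\partial U$. Choose a symmetric open set $U'\supset D$ with $\overline{U'}\subset U$ and $h>|\pi|$ on $\overline{U'}$. For large $K$, compactness shows that $g_K$ is separately convex near $\Omega\setminus U'$, that $g_K>Kh$ on $\partial U$, and that $g_K<Kh$ on $\partial U'$. Define
$$p=Kh\ \text{ on }U',\qquad p=\max(g_K,Kh)\ \text{ on }U\setminus U',\qquad p=g_K\ \text{ off }U.$$
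This function is symmetric and separately convex on $\Omega$, and it has the required values. □

Let $(y_i)_{i\in I}$ be a finite family spanning $Y$. Its *dual family* $(x_i)$ spans a space $X$, and its linear relations are exactly the tuples $(z(y_i))_i$, $z\in Y^*$. Equivalently,
$$\sum x_i\otimes y_i=0,\qquad\dim X+\dim Y=|I|.$$
The dual family is unique up to isomorphism and represents the dual matroid. Let $N\subset X\otimes Y$ be the span of the tensors $x_i\otimes y_i$. The *canonical mapping* of the family is $\pi(x,y)=x\otimes y \bmod N$.

3.2. LEMMA. — *Suppose that the matroid is 3-connected, not uniform, and has at least four elements. Then every tensor of rank one in $N$ is a multiple of some $x_i\otimes y_i$. Moreover, for each $j$,*
$$N\cap(x_j\otimes Y+X\otimes y_j)=\mathbb R\,x_j\otimes y_j.\tag{6}$$

PROOF. — Let $\tau=\sum d_i\,x_i\otimes y_i$. We treat both assertions together. If $\tau=x\otimes y\ne0$, put $I'=I$. If $\tau$ belongs to the left side of (6), put $I'=I\setminus\{j\}$ and $y=y_j$.

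Let $r=\dim Y$. The mapping $z\mapsto(z(y_i))_{i\in I'}$ identifies $Y^*$ with a subspace $V\subset\mathbb R^{I'}$. Let $V_1\subset V$ be the hyperplane $z(y)=0$, and let $d$ be the diagonal operator with entries $d_i$. Apply $z\in V_1$ to the second factor of $\tau$. The description of the relations among the $x_i$ gives
$$dV_1\subset V.$$

Let $J\subset I'$ be a level set of $i\mapsto d_i$. Subtracting a constant from all $d_i$ does not change $\tau$, so suppose that the level is $0$. Then $d$ maps $V_1$ into the subspace of $V$ vanishing on $J$, which has dimension $r-r(J)$. Its kernel has dimension at most $r-r(I\setminus J)$. Since $\dim V_1=r-1$, we get $\kappa(J)\le1$.

Thus $|J|=1$ or $|I\setminus J|\le1$. If the second alternative occurs for some level set, $\tau$ has the asserted form.

Otherwise the $d_i$, $i\in I'$, are distinct. Imposing $r-1$ successive linear conditions, we find $v\ne0$ with $v,dv,\dots,d^{r-2}v\in V_1$, and hence $d^{r-1}v\in V$. If these $r$ vectors were dependent, their span would be invariant under $d$ and would contain a coordinate vector. This would give a cocircuit with at most two elements, which is impossible. Consequently
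$$V=\{q(d)v\mid\deg q\le r-1\},\qquad V_1=\{q(d)v\mid\deg q\le r-2\},$$
where $q$ ranges over polynomials. No coordinate of $v$ vanishes, because no $y_i$ is zero. Counting roots, we see that a nonzero $z\in Y^*$ annihilates at most $r-1$ of the vectors $y_i$, $i\in I$. The matroid is then uniform, contrary to assumption. □

The last step is a form of Castelnuovo's classical argument for rational normal curves.

## 4. – Three obstructions.

In each of the next three propositions we contradict (2) with a finite dimensional space $E=X$. That inequality is symmetric in a family and its dual, so we may interchange them.

4.1. PROPOSITION. — *A family with matroid $U_{2,5}$ or $U_{3,5}$ does not have (H).*

PROOF. — Take $X=\mathbb C$ and $Y=\mathbb R\times\mathbb C$. For $x=e^{i\theta}$ and $y=(t,w)$ put
$$\zeta=tx+w\bar x=\rho e^{i\psi},\qquad G=\zeta^2/\bar\zeta=\rho e^{3i\psi},$$
with $G=0$ if $\zeta=0$. Given $\varepsilon>0$ and $c\in\mathbb C$ with $|c|=1$, put $K=8+91/\varepsilon$ and
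$$p(x,y)=K\rho+\operatorname{Re}\big[c\,(x^2G-wx^3)\big]+\varepsilon|y|.\tag{7}$$
This function is symmetric. It is sublinear in $y$, because $\rho(K+\cos(3\psi+\gamma))$ is a convex function of $\zeta$ for every $\gamma$ when $K\ge8$.

We prove that $\Lambda p\ge0$ in $\theta$. By continuity we may assume that $\delta=t^2-|w|^2\ne0$, so that $\zeta$ never vanishes. From $\Lambda\zeta=0$ and $\rho^2\psi'=\delta$ we obtain
$$\Lambda\rho=\delta^2/\rho^3,\qquad\Lambda G=-8e^{3i\psi}\delta^2/\rho^3.$$
Moreover,
$$\Lambda(x^2G-wx^3)=x^2\Lambda G+4x^2(iG'-G+2wx).$$
Put $u=\zeta/\bar\zeta$. We have $G'=2u\zeta'-u^2\bar\zeta'$, $\ i\zeta'=\zeta-2tx$ and $i\bar\zeta'=2t\bar x-\bar\zeta$. Therefore
$$iG'-G+2wx=2(w-tu)(x+u\bar x),\qquad w-tu=-\delta x/\bar\zeta.$$
Since $\rho\le\sqrt2\,|y|$, it follows that
$$\Lambda p\ \ge\ (K-8)\frac{\delta^2}{\rho^3}-16\frac{|\delta|}{\rho}+\varepsilon|y|\ \ge\ \varepsilon|y|-\frac{64\rho}{K-8}\ \ge\ 0.$$
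Thus (7) extends to a bisublinear function.

Of the given family and its dual, one consists of five pairwise independent vectors in a plane. After rescaling we may take these to be unit vectors $x_j\in\mathbb C$. Choose real numbers $\lambda_j$, not all zero, with $\sum\lambda_jx_j=\sum\lambda_jx_j^3=0$. Binary forms of degree $k$ take arbitrary values at $k+1$ pairwise independent points. Taking $k=3$ and $k=5$ shows that all $\lambda_j\ne0$ and that $\sum\lambda_jx_j^5\ne0$.

The vectors $y_j=\lambda_j(1,-x_j^2)$ span $Y$ and satisfy $\sum x_j\otimes y_j=0$, so they form the dual family. At $(x_j,y_j)$ we have $\zeta=0$, whence
$$\sum p(x_j,y_j)=\operatorname{Re}\Big(c\sum\lambda_jx_j^5\Big)+\varepsilon\sqrt2\sum|\lambda_j|.$$
This is negative for suitable $c$ and $\varepsilon$. □

REMARK. — The fan defined by this $p$ has no linear selection. The planar selection theorem of [6] therefore does not extend as conjectured there.

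4.2. PROPOSITION. — *A 3-connected family with at least four elements which has (H) is a wheel or a whirl.*

PROOF. — The only 3-connected matroid on four elements is $U_{2,4}$. A larger uniform 3-connected matroid has a minor $U_{2,5}$ or $U_{3,5}$, and is excluded by proposition 4.1. Suppose then that the matroid is not uniform and is neither a wheel nor a whirl. By (T), after interchanging the family with its dual if necessary, some element, say $1$, lies in no triangle of $(y_i)$.

Let $\pi$ be the canonical mapping, and choose Euclidean norms. Write $\hat x_i,\hat y_i$ for the normalized vectors. By lemma 3.2, $Z$ consists of the points $(\pm\hat x_i,\pm\hat y_i)$. Hence $\Sigma$ is the union of the sets
$$\Sigma_j=\{x=\pm\hat x_j\}\cup\{y=\pm\hat y_j\}.$$
Distinct sets $\Sigma_j$ meet only at points $(\pm\hat x_k,\pm\hat y_i)$ with $k\ne i$.

Choose a bilinear form $B_1$ with $B_1(x_1,y_1)=-1$, and put $B_j=0$ for $j\ne1$. For $k\ne i$ put $c_{ki}=B_1(x_k,y_1)$ if $i=1$, and $c_{ki}=0$ otherwise. We claim that there are model functions $\varphi_j=B_j+\Phi_j\circ\pi$, with $\Phi_j$ odd, such that
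$$\varphi_j(x_k,y_j)=c_{kj},\qquad\varphi_j(x_j,y_i)=c_{ji}\qquad(i,k\ne j).\tag{8}$$

These conditions prescribe $\Phi_j$ at finitely many nonzero vectors, so we need only check their consistency on proportional vectors.

- At the vectors $\pi(x_k,y_j)$ the prescribed value of $\Phi_j$ is always $0$.
- By (6), none of these is proportional to a vector $\pi(x_j,y_i)$.
- Again by (6), for $i\neq i'$ the vectors $\pi(x_j,y_i)$ and $\pi(x_j,y_{i'})$ are proportional only if $\{j,i,i'\}$ is a triangle. None of the three indices is then $1$, and both prescribed values are $0$.

This proves the claim.

By (8) and oddness, $\varphi=\varphi_j$ on $\Sigma_j$ defines a function on $\Sigma\setminus Z$. Near a crossing point $(\bar x,\bar y)$ it has the smooth extension $\varphi(x,\bar y)+\varphi(\bar x,y)-\varphi(\bar x,\bar y)$. Lemma 3.1 applies with $D=U=\emptyset$, and with $\varphi^0=\varphi_j$ near $(\pm\hat x_j,\pm\hat y_j)$. It gives a bisublinear $p$ with
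$$\sum p(x_i,y_i)=-1+\varepsilon\sum|x_i||y_i|.$$
For small $\varepsilon$ this contradicts (2). □

4.3. PROPOSITION. — *The 2-sum of two families, each a wheel or a whirl, does not have (H).*

PROOF.

1) *The bilinear mapping.* Let the two families be indexed by $I_k\cup\{0\}$ and span $Y_k$ $(k=1,2)$, with $Y=Y_1+Y_2$ and $Y_1\cap Y_2=\mathbb Ry_0$. Glue the spaces $X_k$ of their dual families along the lines indexed by $0$, so that $X=X_1+X_2$, $X_1\cap X_2=\mathbb Rx_0$ and
$$\sum_{I_1}x_i\otimes y_i=x_0\otimes y_0=-\sum_{I_2}x_i\otimes y_i.\tag{9}$$
Choose complements of $\mathbb Rx_0$ in $X_k$ and of $\mathbb Ry_0$ in $Y_k$, and write
$$x=sx_0+a_1+a_2,\quad y=ty_0+b_1+b_2,\quad P_kx=sx_0+a_k,\quad Q_ky=ty_0+b_k.$$
Take Euclidean norms making these decompositions orthogonal, with $|x_0|=|y_0|=1$.

Let $\pi_k:X_k\times Y_k\to W_k$ be the canonical mappings. If the $k$-th family has rank at least 3, the zeros of $\pi_k$ are given by lemma 3.2. If it is $U_{2,4}$, its four tensors span a hyperplane, so $\pi_k$ is a scalar form. This form is nondegenerate, because a product of two nonzero linear forms vanishes on at most two of the four pairs. In this case we choose the complements, and real coordinates on them, so that $\pi_k=sb_k-ta_k$. In both cases $a_k\mapsto\pi_k(a_k,y_0)$ and $b_k\mapsto\pi_k(x_0,b_k)$ are injective.

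Define $\pi=(w_1,w_2,w_3,w_4)$ by
$$w_k=\pi_k(P_kx,Q_ky)\quad(k=1,2),$$
$$w_3=\pi_1(a_1,y_0)\otimes\pi_2(x_0,b_2),\qquad w_4=\pi_1(x_0,b_1)\otimes\pi_2(a_2,y_0).$$
If $w_3=w_4=0$ at a point of $\Omega$, then this point lies in some $X_k\times Y_k$, or $x=\pm x_0$, or $y=\pm y_0$. If also $w_1=w_2=0$, the last two conditions are equivalent. Hence $Z=Z_1\cup Z_2$, where $Z_k$ is the zero set of $\pi_k$ in $\Omega\cap(X_k\times Y_k)$. In particular $Z_X\subset X_1\cup X_2$ and $Z_Y\subset Y_1\cup Y_2$.

2) *The sets $D$ and $U$.* Take an open neighborhood $U_0$ of $(x_0,y_0)$ whose closure lies in $\{s>0,\ t>0\}$ and contains no point $(\pm\hat x_i,\pm\hat y_i)$ with $i\ne0$. On $\overline{U_0}$ put $h=st-R\sum a_kb_k$, the sum being taken over the families of type $U_{2,4}$.

A point of $Z\cap\partial U_0$ lies in $Z_k$ for such a family, and there $a_kb_k>0$. So $h<0$ on $Z\cap\partial U_0$ for large $R$. Let $U$ be the union of the four images of $U_0$ under changes of sign, and extend $h$ evenly in each variable. Put
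$$D=\{(x,y)\in Z\ \mid\ |a_1+a_2|\le2\delta\ \text{ or }\ |b_1+b_2|\le2\delta\}.$$
As $\delta\downarrow0$ this set shrinks to the points $(\pm x_0,\pm y_0)$. Fix $\delta>0$ so small that condition (d) of lemma 3.1 holds.

3) *An auxiliary function.* Let $X_k^\delta=\{x\in X_k\mid|a_k|\ge\delta|x|\}$, and define $Y_k^\delta$ likewise. There is a constant $C$ such that
$$|w_{3-k}|\le C(|w_3|+|w_4|)\qquad\text{if }x\in X_k^\delta\text{ or }y\in Y_k^\delta\quad(k=1,2).\tag{10}$$
For instance, if $y\in Y_2^\delta$, then $w_1=t\,\pi_1(a_1,y_0)$, and $|t|$ is at most a constant times $|\pi_2(x_0,b_2)|$. The other cases are identical.

On $(X_2\times Y_1)\cup(X_1\times Y_2)$ one of $w_3,w_4$ vanishes, and
$$w_1\otimes w_2=st\,(w_3+w_4).\tag{11}$$

Regard $W_1$ as the first summand of the range $W$ of $\pi$. Choose a smooth function $\chi$ on $W\setminus\{0\}$, homogeneous of degree zero, equal to $1$ near $W_1\setminus\{0\}$ and to $0$ where $|w_1|\le C(|w_3|+|w_4|)$. Consider
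$$(1-\chi(w))\,\frac{\langle w_1\otimes w_2,\ w_3+w_4\rangle}{|w_3|^2+|w_4|^2},$$
taken to be $0$ near $W_1\setminus\{0\}$. Away from the origin, this function is smooth near the cone $|w_2|\le C(|w_3|+|w_4|)$. Multiplying by a cutoff, we obtain a function $\Phi$, smooth on $W\setminus\{0\}$ and homogeneous of degree one, which agrees with it on this cone.

Put $B=st$ and, where $\pi\ne0$,
$$\omega=(1-\chi\circ\pi)B-\Phi\circ\pi.$$
We claim that
$$\omega=0\quad\text{on }(X_1\cup X_2)\times Y_1^\delta\ \text{ and on }\ X_1^\delta\times(Y_1\cup Y_2).\tag{12}$$
On $X_1\times Y_1$ this holds because $\pi\in W_1$. On the remaining parts it follows from (10) and (11).

4) *The function $\varphi$.* Let $\alpha$ be smooth, with $\alpha=0$ on $[0,\delta]$ and $\alpha=1$ on $[2\delta,\infty[$. On $\Sigma\setminus Z$ put
$$\varphi=\begin{cases}(\chi\circ\pi)B+\alpha(|b_1|)\,\omega&\text{if }y\in Z_Y,\\(\chi\circ\pi)B+\alpha(|a_1|)\,\omega&\text{if }x\in Z_X.\end{cases}$$
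Where both formulas apply, their second terms vanish by (12). Along a critical circle, off $Z$, the relevant factor $\alpha$ is constant and $\chi\circ\pi$ is locally constant. Thus condition (b) holds.

Condition (a) needs checking only at a point $(\bar x,\bar y)\in(Z_X\times Z_Y)\setminus Z$. Near it consider
$$(\chi\circ\pi)B+\alpha(|b_1|)\,\omega(x,Q_1y)+\alpha(|a_1|)\,\omega(P_1x,y).$$
If $\bar y\in Y_2$, the factor $\alpha(|b_1|)$ vanishes nearby and the second term is read as zero. Otherwise $Q_1\bar y=\bar y$, and that term is smooth. The third term is treated in the same way. By (12), this function extends $\varphi$.

For condition (c), use the disjoint open sets
$$O_1=\{|a_1|,|b_1|>2\delta\},\qquad O_2=\{|a_2|,|b_2|>2\delta;\ \ |a_1|,|b_1|<\delta\},$$
which contain $Z_1\setminus D$ and $Z_2\setminus D$ respectively. In $O_1$ we have $\varphi=B-\Phi\circ\pi$. In $O_2$ we have $\varphi=0$, by (10) and the choice of $\chi$.

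Apply lemma 3.1 to $-\varphi$. By (9), the resulting function satisfies
$$\sum_{I_1\cup I_2}p(x_i,y_i)=-B(x_0,y_0)+\varepsilon\sum|x_i||y_i|.$$
Since $B(x_0,y_0)=1$, this contradicts (2) for small $\varepsilon$. □

END OF THE PROOF OF THEOREM 2.2. — Let a finite connected family have (H) for all finite dimensional $E$. Perform series and parallel reductions as long as possible. The resulting minor is connected and has (H). It has either one element or at least four. In the latter case, if it is 3-connected, it is a wheel or a whirl by proposition 4.2.

Suppose that it is not 3-connected, and take two leaves of the tree given by (D). Each has at least four elements, since a leaf with three elements would give a series or parallel pair. Being minors, both leaves are wheels or whirls.

The rest of the tree, if present, forms a connected matroid containing the two elements along which these leaves are attached. These two elements lie in a common circuit. Contract the other elements of the circuit and delete the remaining elements of that connected matroid. We obtain the 2-sum of the two leaves as a minor, contrary to proposition 4.3. This proves (i).

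For (ii), it remains to show that no wheel or whirl has (H⁺) for all finite dimensional $E$. Otherwise, form the 2-sum of two copies of it along $y_0$. Given $p$, choose an admissible mapping for the first copy. By lemma 1.4(a), choose one for the second copy with the same value at $y_0$. Together they define an admissible mapping for the 2-sum, again contrary to proposition 4.3. □

## 5. – Ordered spaces and Lipschitz mappings.

Let $F$ be an ordered space in the sense of 1.1, of dimension $m$.

5.1. THEOREM. — *The following assertions are equivalent.*

a) *Every fan from a vector space into $F$ has a subgradient.*

b) *For every such fan $A$ there is a mapping $f$, not assumed linear, with $f(x)-f(x')\le u$ whenever $u$ is an upper bound of $A(x-x')$.*

c) *$F_+$ is polyhedral, and each connected component of the matroid of its facet normals is a series–parallel extension of a single element, of a wheel or of a whirl.*

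*Such a cone has at most $2m$ facets.*

PROOF. — Theorem 2.2 gives (c) ⇒ (a), and (a) ⇒ (b) is clear.

Assume (b), and let $E$ be finite dimensional. By lemma 1.2,
$$y(f(x)-f(x'))\le p(x-x',y)\qquad\text{for all } y\in\Gamma.$$
Since $\Gamma$ spans $F^*$, the mapping $f$ is Lipschitz. By Rademacher's theorem it has a derivative at some point, and this derivative is a subgradient of $A$. By the last assertion of theorem 2.2, $\Gamma$ has (H). It remains to show that $|\Gamma|\le2m$.

We prove by induction that a finite family of rank $r$ with (H), without zero or parallel vectors, has at most $2r$ elements. We may assume that it is connected. The bound holds for single elements, wheels and whirls. In every other case theorem 2.2 provides a series pair $\{a,b\}$. Each circuit through $a$ contains $b$, so $a$ lies in at most one triangle. Contracting $a$ and deleting at most one element therefore gives a family of the same kind of rank $r-1$. □

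The next result tells when the rules (1) describe completely the generalized directional derivatives of Lipschitz mappings, as seen through the order.

5.2. THEOREM. — *The following assertions are equivalent.*

a) *Every fan from a vector space into $F$ is the envelope of its subgradients.*

b) *For every fan $A$ from a finite dimensional space $E$ into $F$ there is a Lipschitz mapping $f:E\to F$ such that, for each $v$, the sets $D_f(0;v)$ and $A(v)$ have the same upper bounds.*

c) *$F_+$ is polyhedral, and each connected component of the matroid of its facet normals is a series–parallel extension of a single element.*

PROOF. — The equivalence of (a) and (c) follows from theorems 2.2 and 5.1. By theorem 2.2 it suffices to test (a) on finite dimensional domains.

Let $Jf(0)$ denote Clarke's generalized Jacobian. The chain rule [2, theorem 2.6.6] gives
$$\max y(D_f(0;v))=\max\{y(Tv)\mid T\in Jf(0)\}\qquad(y\in F^*).$$
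Under (b), lemma 1.2 therefore shows that $Jf(0)\subset\partial A$ and that $A$ is the envelope of its subgradients.

Conversely, under (a), $\partial A$ is a nonempty compact convex set of matrices. BARTL and FABIAN [1] proved that every such set equals $Jf(0)$ for some Lipschitz mapping $f$. The same formula then gives (b). □

5.3. EXAMPLES.

a) Theorem 5.2 applies to every polyhedral cone with at most $m+1$ facets. It also applies to $\{(z,t)\mid\|z\|_\infty\le t\}$ in every dimension: the normals $t\pm z_k$ arise from a family of parallel vectors by replacing each with a series pair.

b) In $\mathbb R^3$, all fans have subgradients exactly when the cone is polyhedral with at most four facets. The property fails for Lorentz cones of dimension at least 3 and for the cones of positive semidefinite matrices of order at least 2.

c) Every wheel and every whirl occurs. If nonzero functionals $y_i$ span the dual of a space, the facet matroid of the cone $\{(z,(s_i))\mid |y_i(z)|\le s_i\text{ for all }i\}$ is obtained from their matroid by replacing each element with a series pair.

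d) Consider the cone of monotone $k\times l$ matrices from the introduction, with $k\le l$. Its facet matroid is the direct sum of one element and of the cycle matroid of the $k\times l$ grid graph. For $k\le2$ its components are series–parallel. The $3\times3$ grid is a subdivision of the wheel with four spokes. In that case every fan has a subgradient, but some fan is not the envelope of its subgradients. Every larger grid with $k\ge3$ contains the $3\times4$ grid, which is a subdivision of a 3-connected graph with 13 edges. Wheels and whirls have an even number of elements, so for these cones some fan has no subgradient.
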